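# Boosting Variational Inference: a Boundary Layer Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference fits a mixture to a posterior one component at a time. Its first explicit guarantee, due to Locatello, Khanna, Ghosh and Rätsch, uses Gaussians truncated to a compact set, with means in that set and width at least $\sigma$. It assumes that the truncated posterior is exactly such a mixture once $\sigma$ is small. We determine the error that remains without this assumption, and show that it is created at the boundary of the set. With fixed widths it has order $\sigma$. With learned widths on a smooth convex set it is $O(\sigma^3)$, and we identify the coefficient up to absolute constants. It decays faster than every power when the inward slope of the log-posterior exceeds half the sum of the principal curvatures, and this threshold is sharp. Full covariances remove the obstruction on every positively curved set. On a box, mean field components give the exponents $3,6,\dots,3d,\infty$, according to the signs of mixed derivatives on the faces.

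## 1 Introduction

Variational inference replaces a posterior by the nearest member of a tractable family in KL divergence. Boosting variational inference [2, 3] enlarges the family to mixtures, which it builds greedily. Locatello, Khanna, Ghosh and Rätsch [1] recognized this procedure as the Frank-Wolfe algorithm and proved an $O(1/t)$ rate.

Their components are Gaussians truncated to a compact set $\mathsf A$, with means in $\mathsf A$ and standard deviation at least $\sigma$. Their bound on the total error [1, Theorem 8] accounts for optimization and for the posterior mass outside $\mathsf A$. A third source of error is removed by hypothesis: $\sigma$ is taken so small that the truncated posterior is itself a mixture of the components.

We ask how large this third term is. *To what error does boosting converge, as a function of $\sigma$?* The answer matters because the constant in [1, Theorem 8] contains the factor $\exp(\operatorname{diam}(\mathsf A)^2/2\sigma^2)$, so shrinking $\sigma$ is expensive.

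One might expect the smoothness of the posterior to decide the matter. One might also expect wide components to be redundant, since on $\mathbb R^d$ a wide Gaussian is a mixture of narrow ones. Both expectations fail. For smooth positive posteriors we prove the following.

- With the covariance fixed, as in the experiments of [1], the error always has order $\sigma$.
- With learned isotropic covariances on a smooth convex set, the coefficient of $\sigma^3$ is given, up to absolute constants, by a variational problem on the boundary. Above a sharp mean curvature threshold, the error decays faster than every power.
- With full covariances on a positively curved set, it decays faster than every power for every such posterior.
- With diagonal covariances on a box, it has order $\sigma^{3k}$, where $k$ is the least codimension of a face on which a sign condition fails, apart from borderline cases.

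### 1.1 Related work

Later analyses of boosting use untruncated components [4, 5] or the Hellinger distance [6]. Huix et al. [7] bound the error of finite mixtures when the target is assumed to be a continuous mixture. These results do not determine the approximation error of the family in [1].

The closest approximation results are those of Kruijer, Rousseau and van der Vaart [8] and Shen, Tokdar and Ghosal [9]. They obtain KL error $O(\sigma^{2\beta})$ for $\beta$-smooth densities by approximate deconvolution, with unconstrained means. Their construction would need means outside $\mathsf A$, and our lower bounds show that this cannot be avoided in general.

Boundary bias is classical in kernel density estimation [10], and Sudyanti and Rao [11] report boundary effects for mixtures on constrained spaces. Brosse and Dalalyan [12] expand the Gaussian convolution of a given measure near boundaries and corners. Here the mixing measure is optimized over all means and scales.

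Our proofs borrow the description of distributions by their heat flow [13], the method of proving estimates by rescaling and contradiction [14], and classical layer potentials [15]. That Gaussian averaging detects mean curvature is familiar from threshold dynamics [16].

Section 2 defines the error. Section 3 gives a criterion for fast approximation, Section 4 contains the main results, and Section 5 gives examples. Proofs are in the appendices.

**Notation.** The set $\mathsf A\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\rho(z)$ is the distance from $z$ to $\partial\mathsf A$. A function on $\mathsf A$ is *smooth* if it extends to a $C^\infty$ function on $\mathbb R^d$.

We call $\mathsf A$ smooth if $\partial\mathsf A$ is $C^\infty$. Then $n$ is the **inward** unit normal, $\mathrm{II}\ge0$ is the second fundamental form, and $H=\operatorname{tr}\mathrm{II}$. A ball of radius $R$ has $H=(d-1)/R$. An interval has $H=0$, and its surface measure $dS$ is counting measure.

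We write $\Gamma_t$ for the density of $\mathcal N(0,tI)$, $a_\pm=\max(\pm a,0)$, and $O(\sigma^\infty)$ for a quantity that is $O(\sigma^k)$ for every $k$. All asymptotics are as $\sigma\to0$ with the set and the posterior fixed.

## 2 Truncated Boosting Problem Setting

Let $p_{\mathbf x}$ be the posterior and $p$ its normalized restriction to $\mathsf A$. We assume throughout that $p$ is smooth and positive on $\mathsf A$.

An *atom* is a function
$$G_{\theta,\Sigma}(z)=\exp\big(-\tfrac12(z-\theta)^\top\Sigma^{-1}(z-\theta)\big),\qquad\theta\in\mathsf A .$$
We consider four classes of covariances.

| Class | Covariances |
|---|---|
| fix | $\Sigma=\sigma^2I$ |
| iso | $\Sigma=s^2I$ with $s\ge\sigma$ |
| diag | $\Sigma\succeq\sigma^2I$ diagonal |
| full | $\Sigma\succeq\sigma^2I$ |

The class iso is the one in [1, Theorem 8]. For each class, let $\mathcal A_\sigma$ be the set of its atoms, restricted to $\mathsf A$ and normalized. The *error floor* is
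$$E(\sigma)=\inf_{q\in\operatorname{conv}(\mathcal A_\sigma)}D^{KL}(q\|p).$$
We indicate the class by a subscript. For $q$ supported in $\mathsf A$,
$$D^{KL}(q\|p_{\mathbf x})=D^{KL}(q\|p)-\log p_{\mathbf x}(\mathsf A).$$
Hence the value approached by Frank-Wolfe is $E(\sigma)-\log p_{\mathbf x}(\mathsf A)$, and no algorithm using these atoms does better.

The hypothesis in [1] requires $E(\sigma)=0$, which is very restrictive. Every mixture is entire and satisfies $|q(z+iw)|\le C_\sigma e^{|w|^2/2\sigma^2}$. By Pinsker's inequality and Montel's theorem, $E(\sigma)=0$ forces $p$ to extend to an entire function. This fails for the Cauchy density and for nontrivial logistic regression posteriors, at every $\sigma$.

## 3 Fast Approximation by Domain Restricted Mixtures

Let $K_\sigma$ be the uniform closure, on $\mathsf A$, of the finite nonnegative combinations of atoms in the class.

A *certificate* is a distribution $T$ supported in $\mathsf A$ such that $T(G)\ge0$ for all atoms of the class, for all $\sigma>0$. A smooth function $f$ is *interior* if $T(f)>0$ for every nonzero certificate. This qualitative condition already implies a rate.

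**Theorem 1.** *For the classes iso, diag and full, every interior function is within uniform distance $O(\sigma^\infty)$ of $K_\sigma$.*

On a smooth set, a condition on first derivatives at the boundary suffices.

**Lemma 2.** *Let $\mathsf A$ be smooth and $M\ge1$. Suppose that $f$ is smooth and positive on $\mathsf A$, and that*
$$\partial_nf>(1-M^2/2)\,Hf\quad\text{on }\partial\mathsf A.$$
*Then $f$ is interior for the class full. If $M=1$, it is interior for the class iso.*

**Discussion.** By convexity, an isotropic atom satisfies
$$\partial_n\log G(y)=\frac{(\theta-y)\cdot n(y)}{s^2}\ge\frac{\rho(\theta)}{s^2}\ge0\qquad(y\in\partial\mathsf A).\tag{1}$$
No mixture of such atoms can have negative inward slope. On a curved boundary, even an atom centered on $\partial\mathsf A$ has positive slope at neighboring boundary points. Its average logarithmic slope tends to $H/2$ as the width shrinks. Stretching the atom by a factor $M$ along the boundary changes this value to $(1-M^2/2)H$. Lemma 2 says that higher derivatives create no further obstruction.

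## 4 The Error Floor of Boosting

We begin with fixed covariances.

**Theorem 3.** *If $\mathsf A$ is smooth or a box, then $E_{\rm fix}(\sigma)=\Theta(\sigma)$.*

### 4.1 Smooth supports

Define the boundary operator
$$Bf=\partial_nf-\tfrac12Hf.$$
Let $\mathcal M$ be the set of finite nonnegative combinations of isotropic atoms of arbitrary widths, including zero. Put
$$J(p)=\inf\Big\{\int_{\partial\mathsf A}\frac{[B(p-q_0)]_-^2}{p}\,dS:\ q_0\in\mathcal M,\ q_0<p\text{ on }\mathsf A\Big\}.$$

**Theorem 4.** *Let $\mathsf A$ be smooth.*

*(a) There is an absolute constant $c>0$, independent of $d$, $\mathsf A$ and $p$, such that*
$$c\,J(p)\le\liminf_{\sigma\to0}\frac{E_{\rm iso}(\sigma)}{\sigma^3}\le\limsup_{\sigma\to0}\frac{E_{\rm iso}(\sigma)}{\sigma^3}\le\frac{J(p)}4 .$$

*(b) If some $q_0\in\mathcal M$ satisfies $q_0<p$ on $\mathsf A$ and $B(p-q_0)>0$ on $\partial\mathsf A$, then $E_{\rm iso}(\sigma)=O(\sigma^\infty)$. In particular, this holds whenever*
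$$\partial_n\log p>H/2\quad\text{on }\partial\mathsf A.$$

*(c) If $\partial_n\log p<H/2$ at some boundary point, then $E_{\rm iso}(\sigma)=\Theta(\sigma^3)$ for some smooth positive density $\tilde p$ with $\nabla\log\tilde p=\nabla\log p$ on $\partial\mathsf A$.*

**Discussion.** The mixture $q_0$ represents the components that stay wide as $\sigma\to0$. The remainder is built from narrow components, and its violation of the curvature condition is what costs $\sigma^3$.

By (1), $B(p-q_0)\le\partial_np$. Together with the choice $q_0=0$, this gives
$$\int_{\partial\mathsf A}(\partial_n\log p)_-^2\,p\,dS\le J(p)\le\int_{\partial\mathsf A}(\partial_n\log p-H/2)_-^2\,p\,dS.\tag{2}$$
The two bounds coincide on an interval. In any dimension, the floor has order $\sigma^3$ if the posterior has negative inward slope at even one boundary point.

**Theorem 5.** *If $\mathsf A$ is smooth and $H>0$ on $\partial\mathsf A$, then $E_{\rm full}(\sigma)=O(\sigma^\infty)$ for every smooth positive $p$.*

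### 4.2 Boxes and mean field components

Let $\mathsf A$ be an axis-parallel box. A closed face $F$ of codimension $j$ fixes $j$ coordinates at endpoints. Write $\partial_F$ for the product of the $j$ corresponding inward derivatives. We count $\mathsf A$ as a face of codimension zero, with $\partial_{\mathsf A}f=f$.

**Theorem 6.** *Let $1\le k\le d$.*

*(a) If $\partial_Fp>0$ on $F$ for every face $F$, then $E_{\rm diag}(\sigma)=O(\sigma^\infty)$.*

*(b) If $\partial_Fp>0$ on $F$ for every face of codimension less than $k$, then $E_{\rm diag}(\sigma)=O(\sigma^{3k})$.*

*(c) If $\partial_Fp<0$ somewhere on a face $F$ of codimension $k$, then $E_{\rm diag}(\sigma)=\Omega(\sigma^{3k})$.*

*Each exponent $3,6,\dots,3d$ occurs.*

**Discussion.** Correcting a mixed derivative of order $k$ takes a perturbation of height $\sigma^k$ on a region of volume $\sigma^k$. The divergence is locally quadratic, which explains the exponent. The main work in (b) is to make this correction without creating larger errors along the adjacent faces.

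### 4.3 Consequences for the LMO

In [1, Section 4.1], the linear minimization oracle (LMO) is simplified by keeping the covariance at its minimum. On smooth sets, Theorems 3 and 4 show that this raises the floor from $O(\sigma^3)$ to $\Theta(\sigma)$. However, widths need to be learned only on the boundary.

**Proposition 7.** *For the class iso and any bounded measurable $h$, the infimum of $\int hq$ over $q\in\mathcal A_\sigma$ is unchanged if one keeps only the atoms with $s=\sigma$ or $\theta\in\partial\mathsf A$.*

## 5 Examples

**A correlated Gaussian on a box.** Let $p\propto\exp(-z^\top\Lambda z/2)$ on $[-R,R]^d$. On the facet $z_i=R$, the smallest inward slope of $\log p$ is
$$R\Big(\Lambda_{ii}-\sum_{j\ne i}|\Lambda_{ij}|\Big).$$
If this is negative for some $i$, then $E_{\rm diag}(\sigma)=\Theta(\sigma^3)$, however large the box is.

**Log-concave posteriors on a ball.** Let $-\log p_{\mathbf x}$ be smooth and $\lambda$-strongly convex, and let $\mathsf A$ be the ball of radius $R$ around the mode. Then $\partial_n\log p\ge\lambda R$. Therefore
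$$R^2>\frac{d-1}{2\lambda}\quad\Longrightarrow\quad E_{\rm iso}(\sigma)=O(\sigma^\infty).$$
This covers the preceding Gaussian, so changing the shape of the support can help more than enlarging it. With $\lambda=1$, it also covers logistic regression under the standard Gaussian prior used in [1].

## 6 Conclusion

For smooth positive posteriors, the polynomial part of the error floor comes from confining the means to the support. Its order depends on the covariances that are learned, the shape of the support, and the boundary slopes of the posterior. We have not determined the optimal constant in Theorem 4(a), nor the exact rates in the borderline cases where the strict inequalities fail. The constants in the $O(\sigma^\infty)$ bounds come from compactness and are not explicit.

## A Proof of Theorem 1

A distribution $T$ of order $m$ supported in the convex body $\mathsf A$ satisfies $|T(f)|\le C\|f\|_{C^m(\mathsf A)}$ [17, Theorem 2.3.10]. In particular, $T(f)$ does not depend on how $f$ is extended. We take all extensions to have compact support.

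**A compactness estimate.** Let $N\ge1$ be an integer, and let $S$ be a finite signed measure with $|S*\Gamma_t|\le t^{-N}$ for $0<t\le1$. For a Schwartz function $\psi$, put $w(t)=\int\psi\,(S*\Gamma_t)$. Then $w(0+)=S(\psi)$, and the heat equation gives $|w^{(j)}(t)|\le t^{-N}\|\Delta^j\psi\|_1$.

Expand $w(0+)$ around $t=1$ to order $N$. The integral remainder has weight $t^N$, so
$$|S(\psi)|\le\sum_{j\le N+1}\|\Delta^j\psi\|_1.\tag{3}$$
Every sequence of such measures therefore has a subsequence converging as tempered distributions.

**Separation.** Suppose the theorem fails for an interior function $f$. Then $\operatorname{dist}(f,K_{\sigma_i})\ge\sigma_i^k$ for some $k$ and some sequence $\sigma_i\to0$. By Hahn–Banach, there are signed measures $T_i$ on $\mathsf A$ with
$$T_i\ge0\text{ on }K_{\sigma_i},\qquad T_i(f)=-1,\qquad\|T_i\|\le\sigma_i^{-k}.$$
The function $u_i(z,t)=(T_i*\Gamma_t)(z)$ solves the heat equation and is nonnegative on $\mathsf A\times[\sigma_i^2,\infty)$.

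**A Harnack bound.** Fix a ball in $\mathsf A$ with center $o$ and radius $r$. For $z\in\mathsf A$, set $z_t=(1-\sqrt t)z+\sqrt t\,o$ if $t\le1$, and $z_t=o$ otherwise. Convexity gives $\rho(z_t)\ge r\sqrt t$ for $t\le1$.

Let $2\sigma_i^2\le t\le1$ and $|z'-z_t|\le r\sqrt t/2$. The segment from $z'$ to $z_{2t}$ has length $O(\sqrt t)$ and stays at distance at least $r\sqrt t/2$ from $\partial\mathsf A$. Since $u_i\ge0$ on $\mathsf A\times[t/2,\infty)$, the parabolic Harnack inequality gives $u_i(z',t)\le Cu_i(z_{2t},2t)$. Iteration yields
$$0\le u_i(z',t)\le Ct^{-N_0}u_i(o,3),\tag{4}$$
where $C$ and $N_0$ depend only on $\mathsf A$.

**Normalization.** Choose an integer $N\ge\max\{N_0,(d+k+1)/2\}$ and put
$$m_i=\sup_{z\in\mathbb R^d,\ 0<t\le1}t^N|u_i(z,t)|.$$
We have $t^N|u_i|\le t^{N-d/2}\sigma_i^{-k}$. Thus $m_i$ is finite, and times $t\le2\sigma_i^2$ contribute only $O(\sigma_i)$. By (3) and $T_i(f)=-1$, the numbers $m_i$ are bounded away from zero.

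A subsequence of $T_i/m_i$ converges to a certificate $T$ with $T(f)\le0$. Since $f$ is interior, $T=0$. Consequently,
$$u_i(o,3)/m_i\to0.\tag{5}$$

**Rescaling.** Choose $(\zeta_i,t_i)$ with $t_i\le1$ and $t_i^N|u_i(\zeta_i,t_i)|\ge m_i/2$. For large $i$ we have $t_i\ge2\sigma_i^2$. The function
$$v_i(z,t)=t_i^Nu_i(\zeta_i+\sqrt{t_i}\,z,\ t_it)/m_i$$
is the heat flow of a measure $S_i$ supported in $(\mathsf A-\zeta_i)/\sqrt{t_i}$. It satisfies $|v_i|\le t^{-N}$ for $t\le1$. By (3), a subsequence of $S_i$ converges to some $S$, and $|(S*\Gamma_1)(0)|\ge1/2$.

Since $S\ne0$, the supports cannot escape to infinity. Along a further subsequence, $\operatorname{dist}(\zeta_i,\mathsf A)=O(\sqrt{t_i})$. Apply (4) with $t=t_i$ and with $z$ the point of $\mathsf A$ nearest to $\zeta_i$. By (5), $v_i(\cdot,1)$ tends to zero on balls of radius $r/2$ whose centers stay bounded.

Hence the real analytic function $S*\Gamma_1$ vanishes on an open set, and so everywhere. This contradicts its value at zero. ∎

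## B Proof of Lemma 2

Near the boundary we use normal coordinates $z=y+\rho n(y)$. Fix a smooth cutoff $\chi(\rho)$ supported in this collar and equal to one near $\rho=0$. Let $\varrho$ be a smooth function that is positive inside $\mathsf A$ and equals $\rho$ near the boundary.

### B.1 Layer mixtures

For $a\ge0$ and a smooth function $w>0$ on $\partial\mathsf A$, define
$$q_s=\frac{e^{a^2/2}}{(2\pi M^2s^2)^{(d-1)/2}}\int_{\partial\mathsf A}w(y')\,G_{y'+asn',\,\Sigma'}\,dS(y'),\tag{6}$$
where $n'=n(y')$ and $\Sigma'=s^2\big(n'n'^\top+M^2(I-n'n'^\top)\big)$. For small $s$ the means lie in $\mathsf A$. Put $Q(s,y,\tau)=q_s(y+s\tau n(y))$. We need three facts.

**(L1)** On bounded ranges of $\tau$, $Q$ extends smoothly to $s=0$, with $Q(0,y,\tau)=w(y)e^{a\tau-\tau^2/2}$.

**(L2)** On $\mathsf A$, $q_s\le Ce^{-c\rho^2/s^2}$.

**(L3)** If $a=0$, then $\partial_nq_s\to(1-M^2/2)Hw$ uniformly on $\partial\mathsf A$.

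To prove them, write the boundary near $y$ as a graph over its tangent plane:
$$y'=y+s\xi+\gamma_y(s\xi)n(y),\qquad\gamma_y(v)=\tfrac12\mathrm{II}_y(v,v)+O(|v|^3).$$
The boundary outside a fixed neighborhood of $y$ contributes $O(e^{-c/s^2})$, with all derivatives. In the variable $\xi$, the remaining integrand is smooth up to $s=0$. Its derivatives are bounded by polynomials times $e^{-c|\xi|^2}$. Differentiation under the integral proves (L1).

Fact (L2) follows from $|z-y'|\ge\rho(z)$ and $\int e^{-c|z-y'|^2/s^2}dS(y')=O(s^{d-1})$.

For (L3), note that up to errors $O(s^3|\xi|^3)$,
$$n(y)\cdot(y'-y)=\tfrac{s^2}2\mathrm{II}(\xi,\xi),\qquad n'\cdot(y'-y)=-\tfrac{s^2}2\mathrm{II}(\xi,\xi).$$
Also $\Sigma'^{-1}=s^{-2}\big(M^{-2}I+(1-M^{-2})n'n'^\top\big)$. The logarithmic slope at $y$ of the atom centered at $y'$ therefore satisfies
$$n(y)^\top\Sigma'^{-1}(y'-y)\to(M^{-2}-\tfrac12)\mathrm{II}(\xi,\xi).$$
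The limiting law of $\xi$ is $\mathcal N(0,M^2I)$, under which $\mathrm{II}(\xi,\xi)$ has mean $M^2H$. This proves (L3).

### B.2 Functions vanishing on the boundary

Fix a certificate $T$, of order $m$. We prove the following statement for every $j\ge1$, by downward induction:

$(P_j)$ *If $f\ge0$ is smooth on $\mathsf A$ and $f=O(\rho^j)$, then $T(f)\ge0$.*

For $j>m$, the function $f1_{\mathsf A}$ is $C^m$ on $\mathbb R^d$. The mixtures $\Gamma_t*(f1_{\mathsf A})$ converge to it in $C^m$, which proves $(P_j)$.

Now assume $(P_{j+1})$, with $j\ge1$. After adding an arbitrarily small multiple of $\varrho^j$, we may suppose that $f>0$ in the interior and
$$f=w(y)\rho^j+O(\rho^{j+1}),\qquad w>0.$$

Write $\psi(\tau)=e^{a\tau-\tau^2/2}=\sum_ic_i\tau^i$. Here $c_i=\mathrm{He}_i(a)/i!$, where $\mathrm{He}_i$ is the Hermite polynomial. Choose $a$ strictly between the largest zeros of $\mathrm{He}_j$ and $\mathrm{He}_{j+1}$. Then $a>0$, and interlacing of zeros gives $c_j>0>c_{j+1}$.

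Let $\Pi$ denote the Taylor polynomial of degree $j$ at zero in the normal variable, and set $R=\Pi\psi-\psi$. From $\psi'=(a-\tau)\psi$ we obtain
$$\psi\,(R/\psi)'=-(j+1)c_{j+1}\tau^j+c_j\tau^{j+1}>0\qquad(\tau>0).$$
Thus $R>0$ on $(0,\infty)$. Its behavior at zero and infinity gives $R\ge c\min(\tau^{j+1},\tau^j)$.

Use these $a$ and $w$ in (6). For small $s$, throughout the collar,
$$\Pi Q-Q\ge c'\min(\tau^{j+1},\tau^j).\tag{7}$$
For large $\tau$, this holds because $Q$ and the coefficients of $\Pi Q$ are bounded, while the leading coefficient tends to $c_jw$. On the remaining bounded range, (L1) shows that $(\Pi Q-Q)/\tau^{j+1}$ converges uniformly to $wR/\tau^{j+1}$.

Put
$$\tilde q_s=s^jq_s/c_j,\qquad e_s=\chi\cdot(\Pi\tilde q_s-w\rho^j),\qquad f_s=f-\tilde q_s+e_s.$$
By (L1), $e_s\to0$ in $C^\infty$. Where $\chi=1$, we have $f_s=O(\rho^{j+1})$, and (7) gives
$$f_s=(f-w\rho^j)+(\Pi\tilde q_s-\tilde q_s)\ge-C\rho^{j+1}+c\min(\rho^{j+1}/s,\rho^j).$$
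For small $s$, this is nonnegative in a collar independent of $s$. Outside that collar, $f_s\to f>0$ uniformly.

Hence $(P_{j+1})$ applies to $f_s$, and $T(f)\ge T(\tilde q_s)-T(e_s)\ge-o(1)$. This proves $(P_j)$.

### B.3 Positive functions

Let $f$ satisfy the hypothesis of the lemma. Take $a=0$ and $w=f|_{\partial\mathsf A}$ in (6), and put
$$e_s=\chi(\rho)\,(q_s(y)-f(y)),\qquad f_s=f-q_s+e_s.$$
Again $e_s\to0$ in $C^\infty$. Near the boundary,
$$f_s=[f(y+\rho n)-f(y)]-[Q(s,y,\rho/s)-Q(s,y,0)].$$

For small $s$, (L1) shows that $Q$ is concave in $\tau\in[0,1/2]$. So for $\rho\le s/2$, (L3) and the hypothesis give
$$f_s\ge\rho\,(\partial_nf-\partial_nq_s)-C\rho^2\ge0.$$
For $\rho\ge s/2$, the second bracket is at most $-c$ by (L1) and (L2), and the first is at least $-C\rho$. Thus $f_s\ge0$ in a fixed collar. Elsewhere $f_s\to f>0$ uniformly.

Since $f_s$ vanishes on the boundary, $(P_1)$ gives $T(f_s)\ge0$, and hence $T(f)\ge0$. For any smooth $\phi$, the same conclusion applies to $f\pm\epsilon\phi$ when $\epsilon$ is small. Therefore $T(f)\ge\epsilon|T(\phi)|$, and $T(f)>0$ unless $T=0$. ∎

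## C Proofs of the Main Results

### C.1 Two inequalities and a test function

For $q\in K_\sigma$ with mass $Z>0$, the inequalities $0\le r\log r-r+1\le(r-1)^2$ give
$$E(\sigma)\le\frac1Z\int\Big(q\log\frac qp-q+p\Big)\le\frac1Z\int\frac{(q-p)^2}p.\tag{8}$$
For a density $q$ and a function $|\varphi|\le1$, Fenchel's inequality gives
$$D^{KL}(q\|p)\ge\int\varphi q-\int(e^\varphi-1)p\ge\int\varphi\,(q-p)-\int\varphi^2p.\tag{9}$$

Let $g$ take the values $-5,11,-8,2$ on the four successive unit intervals of $[0,4]$, and vanish elsewhere. Then
$$\int g=0,\qquad\int\tau g=1,\qquad\int\tau^2g=-2,\qquad\int g^2=214.$$
For $\alpha,\lambda\ge0$, define
$$\Phi(\alpha,\lambda)=\int_0^4g(\tau)e^{\alpha\tau-\lambda\tau^2}d\tau,\qquad\Psi(\alpha,\lambda)=\int_0^1e^{\alpha\tau-\lambda\tau^2}d\tau.$$
Near the origin, $\Phi=\alpha+2\lambda+O(\alpha^2+\lambda^2)$. For $\alpha>0$,
$$\Phi(\alpha,0)=\frac{(e^\alpha-1)^2}{\alpha}\,(2e^{2\alpha}-6e^\alpha+5)>0.$$
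For large $\alpha$ and $\lambda\le1$, we have $\Phi\ge ce^{7\alpha/2}$.

By continuity, there is an absolute $\lambda_0\in(0,1]$ such that $\Phi>0$ on $[0,\infty)\times[0,\lambda_0]$, except at the origin. The same estimates show that on this strip, for every $\eta\in(0,1)$,
$$\Phi\ge\min\{(1-\eta)\alpha,c_\eta\},\qquad|\Psi-1|\le C\Phi,\qquad\Phi(\alpha,\lambda_0)\ge c_0\Psi(\alpha,\lambda_0),\tag{10}$$
with $c_\eta,c_0>0$.

Set $\ell=\sigma\sqrt{2\lambda_0}$. At a boundary point $y$ with normal $n$, define
$$Df(y)=\frac1\ell\int_0^4g(\tau)f(y+\ell\tau n)\,d\tau,\qquad\bar f(y)=\int_0^1f(y+\ell\tau n)\,d\tau.$$
Then $Df=\partial_nf+O(\ell\|f\|_{C^2})$.

Along the normal line, an isotropic atom is a one-dimensional Gaussian. If its width is $s\ge\sigma$ and $\alpha=\partial_n\log G(y)\ge0$, then
$$\ell\,DG=\Phi\Big(\ell\alpha,\frac{\ell^2}{2s^2}\Big)G\ge0,\qquad\bar G=\Psi\Big(\ell\alpha,\frac{\ell^2}{2s^2}\Big)G.\tag{11}$$
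We write $\mathrm{Jac}=1+O(\rho)$ for the Jacobian of normal coordinates.

### C.2 Proof of Theorem 3

The mixture $q=\Gamma_{\sigma^2}*(p1_{\mathsf A})$ satisfies $|q-p|\le C\sigma+Ce^{-c\rho^2/\sigma^2}$. Since $\{\rho\le r\}$ has volume $O(r)$, inequality (8) gives $E_{\rm fix}=O(\sigma)$.

For the lower bound, take a nonzero continuous $b\ge0$ supported in a smooth part of the boundary. Put
$$\varphi(y+\ell\tau n)=\epsilon\,b(y)\,\big(g-c_01_{[0,1]}\big)(\tau)/\mathrm{Jac}.$$
By (10) and (11), $\int\varphi q\ge0$ for every mixture of width $\sigma$. Moreover,
$$\int\varphi p=-\epsilon\ell\Big(c_0\int bp\,dS+o(1)\Big),\qquad\int\varphi^2p\le C\epsilon^2\ell.$$
A small fixed $\epsilon$ in (9) gives $E_{\rm fix}=\Omega(\sigma)$. ∎

### C.3 Proofs of Theorems 4 and 5

**Theorem 4(b) and Theorem 5.** For the former, apply Lemma 2 with $M=1$ to $p-q_0$. For the latter, apply it to $p$, with $M$ so large that $(1-M^2/2)H<\partial_n\log p$. Theorem 1 and (8) finish both proofs.

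**The upper bound in Theorem 4(a).** Fix $q_0\in\mathcal M$ with $q_0<p$, and a smooth function $h>[B(p-q_0)]_-$ on the boundary. Let
$$S_\delta=\int_0^{\delta^2}\Gamma_t*(h\,dS)\,dt=\sqrt{2/\pi}\int_0^\delta q_s\,ds,$$
where $q_s$ is (6) with $a=0$, $M=1$ and $w=h$.

We have $\tfrac12\Delta S_\delta=\Gamma_{\delta^2}*(h\,dS)-h\,dS$. Thus $S_\delta$ differs by a smooth function from a Newtonian single-layer potential with smooth density. Such a potential is smooth up to the boundary from inside and obeys the normal derivative jump relation [15]. Here this gives
$$\partial_nS_\delta=-h+\sqrt{2/\pi}\int_0^\delta\partial_nq_s\,ds=-h+O(\delta).$$
Also $S_\delta=O(\delta)$ by (L2).

For a small fixed $\delta$, the function $f=p-q_0-S_\delta$ therefore satisfies $f>0$ and $Bf>0$. Since $S_\delta-S_\sigma\in K_\sigma$, Lemma 2 and Theorem 1 show that
$$p-S_\sigma=q_0+f+(S_\delta-S_\sigma)$$
is within $O(\sigma^\infty)$ of $K_\sigma$.

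On the half-line, put $P_s=\int_0^{s^2}\Gamma_t\,dt$, using the one-dimensional heat kernel. Facts (L1) and (L2), with dominated convergence, give
$$\sigma^{-3}\int_{\mathsf A}\frac{S_\sigma^2}p\longrightarrow\|P_1\|_{L^2(0,\infty)}^2\int_{\partial\mathsf A}\frac{h^2}p\,dS.$$
The constant is
$$\frac12\int_0^1\!\!\int_0^1\Gamma_{t+t'}(0)\,dt\,dt'=\frac{4(\sqrt2-1)}{3\sqrt{2\pi}}<\frac14 .$$
Apply (8) and take the infimum over $h$ and $q_0$.

**A flux inequality for narrow atoms.** For every continuous $b\ge0$ and every $\epsilon>0$, there is $\delta>0$ such that all isotropic atoms with $\sigma\le s\le\delta$ satisfy
$$\int b\,DG\,dS\ge\int(bH/2-\epsilon)\,G\,dS.\tag{12}$$

Suppose otherwise, and take violations with $s\to0$, hence also $\ell\to0$. By (10) and (11), for every $\eta\in(0,1)$,
$$DG/G\ge\min\{(1-\eta)\partial_n\log G,\ c_\eta/\ell\}.$$
If $\rho(\theta)/s^2\to\infty$ along a subsequence, then (1) gives $DG/G\to\infty$ uniformly. This contradicts the violation.

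Otherwise $\rho(\theta)=O(s^2)$, and we may assume $\theta\to y_*\in\partial\mathsf A$. Use the coordinates $\xi$ of Appendix B.1 at the boundary point nearest to $\theta$. The normalized measure $G\,dS$ has a density in $\xi$ converging to the standard Gaussian density. For each $\xi$, (1) gives $\liminf DG/G\ge\mathrm{II}_{y_*}(\xi,\xi)/2$. By Fatou's lemma,
$$\liminf\frac{\int b\,DG\,dS}{\int G\,dS}\ge\frac{b(y_*)H(y_*)}2=\lim\frac{\int(bH/2)G\,dS}{\int G\,dS}.$$
This is again a contradiction, which proves (12).

**The lower bound in Theorem 4(a).** Choose mixtures $q=q^\sigma$, along a sequence $\sigma\to0$, such that $D^{KL}(q\|p)/\ell^3$ tends to $L=\liminf E_{\rm iso}/\ell^3$. The upper bound shows that $L$ is finite.

First we show that the boundary values converge. Pinsker's inequality gives $\|q-p\|_1=O(\ell^{3/2})$. Hence $\bar q-\bar p$ and $\ell D(q-p)$ tend to zero in $L^1(\partial\mathsf A)$. Summing (10) and (11) over the atoms gives $|q-\bar q|\le C\ell Dq$. It follows that $q\to p$ in $L^1(\partial\mathsf A)$.

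Next, split $q$ into its components of width at least $\delta$ and the rest. For fixed $\delta$, the wide parts are bounded in every $C^m(\mathsf A)$. After a diagonal extraction, they converge in $C^2$ to functions $r_\delta\le p$, for all $\delta\in\{1,\tfrac12,\tfrac13,\dots\}$.

For any $\eta\in(0,1)$, the wide part times $1-\eta$ is eventually admissible in the definition of $J$. Therefore
$$\int\frac{[B(r_\delta-p)]_+^2}p\,dS\ge J(p).\tag{13}$$
By (1), both $r_\delta$ and $\partial_nr_\delta$ increase as $\delta$ decreases. Let $r_0\le p$ be the pointwise limit of $r_\delta$. For $\delta'<\delta$,
$$Br_{\delta'}\ge Br_\delta-\tfrac12H(r_0-r_\delta).\tag{14}$$

Fix a continuous $b\ge0$, and use $\varphi=\ell\,b(y)g(\tau)/\mathrm{Jac}$ in (9). This gives
$$L\ge\limsup\int b\,D(q-p)\,dS-214\int b^2p\,dS.$$
Split $q$ at a width $\delta'$ small enough for (12). Its narrow part tends to $p-r_{\delta'}$ in $L^1(\partial\mathsf A)$, so
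$$L\ge\int b\,B(r_{\delta'}-p)\,dS-\epsilon\int p\,dS-214\int b^2p\,dS.$$
Apply (14), let $\epsilon\to0$, and then maximize over $b$. For every $\delta$ we obtain
$$L\ge\frac1{856}\int\frac{\big[B(r_\delta-p)-\tfrac12H(r_0-r_\delta)\big]_+^2}{p}\,dS.$$
By dominated convergence, $r_0-r_\delta\to0$ in $L^2(\partial\mathsf A)$. Now (13) gives $L\ge J(p)/856$. This proves the bound with $c=(2\lambda_0)^{3/2}/856$.

**Theorem 4(c).** The definition of $J$ makes sense for unnormalized functions and is homogeneous of degree one. Put $p_N=pe^{-N\varrho^2}$. It has the same values and gradient as $p$ on the boundary.

Take any $q_N\in\mathcal M$ with $q_N<p_N$. Their masses tend to zero. For each fixed $\delta$, their parts of width at least $\delta$ therefore tend to zero in $C^1$. Letting $\sigma\to0$ in (12) shows that each remaining atom satisfies $\int b\,BG\,dS\ge-\epsilon\int G\,dS$. Since $q_N\le p$, we get $\liminf\int b\,Bq_N\,dS\ge0$.

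Choose $b=(Bp)_-/p$. The inequality $v_+^2/p\ge2bv-b^2p$, with $v=B(q_N-p)$, gives
$$\liminf_{N\to\infty}J(p_N)\ge\int\frac{(Bp)_-^2}p\,dS>0.$$
For large $N$, normalize $p_N$ and apply part (a). ∎

### C.4 Proof of Proposition 7

Run a Brownian motion $\beta$ from $\theta$. Let $\tau$ be the minimum of $s^2-\sigma^2$ and its hitting time of $\partial\mathsf A$. Up to time $\tau$, the process $\Gamma_{s^2-t}(z-\beta_t)$ is a bounded martingale. Hence
$$\Gamma_{s^2}(z-\theta)=\mathbb E\,\Gamma_{s^2-\tau}(z-\beta_\tau).\tag{15}$$
Each atom on the right belongs to the class iso and has either width $\sigma$ or its mean on the boundary. After truncation and normalization, (15) is an average of such atoms. ∎

### C.5 Proof of Theorem 6

Rescaling the coordinates changes the minimal widths by constant factors. Since $E_{\rm diag}$ is monotone in $\sigma$, we may take $\mathsf A=[0,1]^d$. Put $Y(z)=1+z(1-z)$.

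**Part (a).** We show that any smooth $f$ with $\partial_Ff>0$ on every face is interior.

Call a smooth function $\phi$ on $[0,1]$ *allowed* if $\phi\ge0$, $\phi'(0)\ge0$ and $\phi'(1)\le0$. Lemma 2, applied to $\phi+\epsilon Y$, shows that every one-dimensional certificate is nonnegative on allowed functions. Let $T$ be a certificate for the class diag. Replacing the factors of a product atom one at a time shows that $T$ is nonnegative on tensor products of allowed functions.

Let $b_0,\dots,b_N$ be the Bernstein basis of degree $N\ge4$. The Bernstein polynomial of a univariate function $\phi$ can be written as
$$\begin{aligned}&\phi(0)(b_0+b_1)+\big(\phi(\tfrac1N)-\phi(0)\big)b_1+\sum_{i=2}^{N-2}\phi(\tfrac iN)b_i\\&\qquad+\big(\phi(1-\tfrac1N)-\phi(1)\big)b_{N-1}+\phi(1)(b_{N-1}+b_N).\end{aligned}$$
All basis functions in this expression are allowed.

Apply the expression to $f$ in each coordinate. Every coefficient is $N^{-j}(\partial_Ff(z)+O(1/N))$, uniformly, for some face $F$ of codimension $j$ and some $z\in F$. All coefficients are therefore positive for large $N$.

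Tensor Bernstein polynomials of a smooth function converge with all derivatives, so $T(f)\ge0$. The hypothesis is stable under small perturbations, so $f$ is interior, as in Appendix B.3. Theorem 1 and (8) give (a).

**Part (b).** Call a bounded family of functions, indexed by $\sigma$, a *near-mixture* if its uniform distance to $K_\sigma$ is $O(\sigma^\infty)$. Near-mixtures are closed under nonnegative combinations and tensor products. They include $Y$, by Lemma 2 and Theorem 1, and the constant $1$, which is a limit of wide atoms.

We first work on $[0,1]$. The function $P_s=\int_0^{s^2}\Gamma_t\,dt$ is smooth there, and
$$0\le P_s\le s,\qquad P_s'(0)=-1,\qquad P_s'(1)=O(s),\qquad\|P_s\|_2=O(s^{3/2}).$$
Fix a small $\delta<1/2$. For $\sigma<\delta$, put $X=-P_\delta$ and $V=P_\delta-P_\sigma\in K_\sigma$.

Apply (15) on $[0,2\delta]$, with $\theta=\delta$ and $s^2=2\delta^2$. By Brownian scaling, the density of exit through zero is at least $c\delta^{-2}$ at times in $[\delta^2,2\delta^2]$. Hence, for an absolute constant $C_0$, the function
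$$R=C_0\delta^2\,\Gamma_{2\delta^2}(\cdot-\delta)$$
satisfies $R-V\in K_\sigma$. Also $R=O(\delta)$, $R'(0)=O(1)$ and $R'(1)=O(\delta)$.

Choose an absolute constant $m\ge1$ large enough, and then $\eta=C_1\delta$ with $C_1$ a large absolute constant. Then $mX+\eta Y-R$ is positive and has positive inward derivative at both ends. It is a near-mixture by Lemma 2 and Theorem 1. Adding $R-V$ shows that
$$U=mX+\eta Y-V$$
is a near-mixture. We have the identities
$$mX=U+V-\eta Y,\qquad-mP_\sigma=U+(m+1)V-\eta Y.$$
Moreover, $W=U+V+Y=mX+(1+\eta)Y$ does not depend on $\sigma$.

Assume $\eta\le1$ and set $C_2=2(m+1)^d$. For $1\le j\le d$, define
$$Z_j=C_2\eta\,W^{\otimes j}-(mX)^{\otimes j}.$$
Expand $Z_j+(-mP_\sigma)^{\otimes j}$ in tensor products of $U$, $V$ and $Y$.

- A product with no factor $Y$ and with $v$ factors $V$ has coefficient $C_2\eta-1+(m+1)^v\ge0$.
- A product containing $Y$ has coefficient at least $C_2\eta-\eta-\eta(m+1)^j\ge0$.

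The sum is therefore a near-mixture. Consequently the fixed smooth function $Z_j$ is within $L^2$ distance $O(\sigma^{3j/2})$ of $K_\sigma$.

For a face $F$ of codimension $j\ge1$, let $Z_F$ be $Z_j$ in the inward coordinates normal to $F$, and constant in the other coordinates. Consider $\partial_{F'}Z_F$ on a face $F'$. It vanishes if $\partial_{F'}$ differentiates one of the constant coordinates. Each factor $X$ contributes $O(\delta)$ unless it is differentiated at its endpoint zero, where it contributes $1$. The values and endpoint derivatives of $W$ are $O(1)$. Thus
$$\partial_{F'}Z_F=-m^j\,1_{\{F'=F\}}+O(\delta)\quad\text{on }F'.$$

Choose $L>\max_F\sup_F|\partial_Fp|$, and then $\delta$ small. The function
$$f=p-L\sum_{\operatorname{codim}F\ge k}Z_F$$
satisfies $\partial_{F'}f>0$ on every face $F'$. By the proof of (a), it is a near-mixture. Hence $p$ is within $L^2$ distance $O(\sigma^{3k/2})$ of $K_\sigma$, and (8) proves (b).

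**Part (c).** We may assume $F=\{z_1=\dots=z_k=0\}$. Choose a continuous $b\ge0$ on $F$ with $\int_Fb\,\partial_Fp<0$. For a vertex, integration means evaluation. Put
$$\varphi(z)=\epsilon\,\ell^k\,b(z_{k+1},\dots,z_d)\prod_{i\le k}g(z_i/\ell).$$
Diagonal atoms factorize, so (11) gives $\int\varphi q\ge0$ for every mixture.

The operator $D$ averages the first derivative against a compactly supported signed kernel of mass one. Applying this in each of the $k$ coordinates gives
$$\int\varphi p=\epsilon\ell^{3k}\Big(\int_Fb\,\partial_Fp+o(1)\Big).$$
Also $\int\varphi^2p\le C\epsilon^2\ell^{3k}$. A small fixed $\epsilon$ in (9) proves (c).

**All exponents occur.** Take
$$p\propto Y^{\otimes d}-2^d\,X^{\otimes k}\otimes1^{\otimes(d-k)}$$
with $\delta$ small. On every face, $1\le\partial_FY^{\otimes d}\le(5/4)^d$. The second term contributes $O(\delta)$ on faces of codimension less than $k$, and $-2^d$ on $\{z_1=\dots=z_k=0\}$. Parts (b) and (c) give $E_{\rm diag}(\sigma)=\Theta(\sigma^{3k})$. ∎
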